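# Exact Parallelization of Sequential Ranking-and-Selection Procedures with Exponential-Family Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential ranking-and-selection procedures are usually parallelized one at a time, and each modification needs its own proof of validity. We give a single construction that applies to every procedure that samples each alternative at least once. The alternatives must be labeled in random order, and their outputs must be independent and come from a regular $d$-parameter exponential family satisfying a local limit theorem. The construction splices together the sample paths of different alternatives, yet it reproduces exactly the joint distribution of the data, the sampling decisions and the selection. Suppose that the parameters lie in a known compact set and that the serial procedure takes $\bar N$ observations on average from $k$ alternatives. Then the parallel version takes on average at most $(1+\varepsilon)\bar N+\mathcal O(k)$ observations and $\mathcal O(\bar N^{d/(d+2)})$ rounds of communication. For normal outputs, this is $\mathcal O(\bar N^{1/3})$ rounds with a common known variance and $\mathcal O(\bar N^{1/2})$ rounds with unknown variances. We prove that the exponent is optimal in the worst case over procedures. Implementations that keep the sample paths intact can require $\Omega(k)$ rounds at a comparable sample size, even when $\bar N\le 2k$.

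*Key words:* ranking-and-selection, fully sequential procedures, parallel computing, regeneration, round complexity

## 1. Introduction

A ranking-and-selection (R&S) procedure simulates $k$ alternatives in order to find one with the best mean performance. Many efficient procedures are sequential. Frequentist examples include those of Paulson (1964) and Kim and Nelson (2001). Bayesian examples include optimal computing budget allocation (Chen et al. 2000) and the knowledge gradient (Frazier et al. 2008). These procedures save observations by letting each result influence what is simulated next. A large problem, however, must be solved on many processors, and the processors need their tasks before the results are known.

Several ways around this conflict have been proposed. The vector-filling procedures of Luo et al. (2015) store the outputs and pass them to a serial procedure in the original order. Joulani et al. (2013) use queues in a similar way for bandit algorithms. Ni et al. (2017) design a procedure that takes observations in batches, and Zhong and Hong (2022) use a knockout tournament. Avci et al. (2023) parallelize procedures based on acquisition functions by forecasting the outputs that are still missing. Li et al. (2023) batch a greedy procedure.

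Our starting point is the work of Zhong et al. (2022) on Paulson's procedure. They observe that batching different *alternatives* reduces communication without any loss in sample size. This is possible because every survivor is known to need one more observation. They also find that a natural change to the final stage is safe for Paulson's procedure but may invalidate that of Kim and Nelson, and they leave its extension to other procedures open. These findings suggest a general question. Can every sequential procedure be executed in large batches, with its statistical properties unchanged and its sample size nearly so? If it can, how many processors can it keep busy?

The literature on batched bandits does not answer this question. Agarwal et al. (2017), Tao et al. (2019), and Tuynman and Degenne (2025) bound the number of rounds needed to solve particular identification problems with specially designed algorithms. Karbasi et al. (2021) batch Thompson sampling by doubling the sample size of each alternative, which takes $\mathcal O(k\log N)$ rounds for $N$ observations. A bound proportional to $k$ says little about large-scale R&S, where the whole sample size may be only $\mathcal O(k)$ (Zhong and Hong 2022).

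In this paper, we answer the question for randomly labeled alternatives whose outputs are independent and come from a $d$-parameter exponential family satisfying Assumption 1 below. We construct the *splicing procedure* (SP), which treats a serial procedure as a black box. Let $\bar N$ be the expected sample size of the serial procedure, which we assume samples every alternative. There are three main results.

1. SP reproduces the distribution of the serial run exactly (Theorem 1). Its probability of correct selection (PCS), probability of good selection and expected opportunity cost therefore equal those of the serial procedure.
2. When tuned to a compact parameter set, SP uses $(1+\varepsilon)\bar N+\mathcal O(k)$ observations and $\mathcal O(\bar N^{d/(d+2)})$ rounds in expectation (Theorems 2 and 3). The time spent on simulation and communication thus falls linearly in the number of processors, up to nearly $\bar N^{2/(d+2)}$ processors.
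3. For some procedures, no implementation with a constant-factor sampling overhead can improve on this number of rounds by more than a factor of order $\log^3\bar N$. This holds even if it only has to approximate the distribution of the selection (Theorem 4).

Several ingredients are borrowed. We cut sample paths with the splitting technique of Nummelin (1978), in the retrospective form of Mykland et al. (1995). Storing transitions in a list at each state follows Diaconis and Fulton (1991). Perez et al. (2016) splice trajectory segments to parallelize the simulation of a single, known Markov process. Our lower bounds use pointer chasing (see, e.g., Nisan and Wigderson 1993). The new point in the construction is that segments from alternatives with *different and unknown* distributions can be spliced without error, and that this makes the number of rounds depend on the dimension of the model.

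Section 2 formulates the problem and shows the limits of keeping sample paths intact. Section 3 constructs the segments. Section 4 presents SP and proves its validity, and Section 5 bounds its cost. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Sequential Procedures and Their Parallel Implementations

### 2.1. Problem Formulation

There are $k\ge2$ alternatives. All observations are independent, so common random numbers are not used. Each alternative has a density $\exp\{\xi\cdot Y(x)-\psi(\xi)\}$ with respect to a common measure, where $Y(x)\in\mathbb R^d$ and $\xi$ is unknown. The family is minimal, and its natural parameter space is open. Then $\mu=\nabla\psi(\xi)=\mathbb E[Y]$ is a diffeomorphism onto the interior $\mathcal M$ of the convex support of $Y$ (Brown 1986, Chapter 3). We write $\mu_a$ for the mean parameter of alternative $a$, $\Sigma(\mu)$ for the covariance matrix of $Y$, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

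**Assumption 1.** There is an integer $u_0\ge1$ such that, for $u\ge u_0$, the sum of $u$ copies of $Y$ has a density
$$g_{u,\mu}(s)=h_u(s)\exp\{\xi\cdot s-u\psi(\xi)\}$$
with respect to a measure $\nu$. Either $\nu$ is counting measure on $\mathbb Z^d$, or $\nu$ is Lebesgue measure and each $h_u$ is continuous almost everywhere. For every compact $\Theta\subset\mathcal M$,
$$\lim_{u\to\infty}\ \sup_{\mu\in\Theta}\ \sup_s\left|u^{d/2}g_{u,\mu}(s)-\phi_{\Sigma(\mu)}\!\left(\frac{s-u\mu}{\sqrt u}\right)\right|=0. \tag{1}$$

**Remark 1.** Normal outputs with a common known variance satisfy the assumption with $d=u_0=1$, and so do Bernoulli and Poisson outputs. Normal outputs with unknown and unequal variances satisfy it with $d=u_0=2$ and $Y(x)=(x,x^2)$. In that case $h_u(s)\propto(s_2-s_1^2/u)^{(u-3)/2}$ on $\{s_2>s_1^2/u\}$. The local limit theorem for bounded densities (Bhattacharya and Ranga Rao 1976, Section 19) gives (1) for the standard normal, and an affine change of $Y$ gives it uniformly on compact sets.

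A *sequential procedure* $\mathcal A$ is any measurable, possibly randomized rule that works with labels $1,\dots,k$. At each step it either requests an observation of a label, or stops and selects a label. We assume that it samples every label at least once.

In the *serial run*, label $i$ stands for alternative $\pi(i)$, where $\pi$ is a uniformly random permutation hidden from $\mathcal A$. Any guarantee that holds for every ordering of the alternatives also holds for this run. Let $H$ be the full history of requests, observations and the selected label. Let $N_i$ be the sample size of label $i$, and put $N=\sum_iN_i$ and $\bar N=\mathbb E[N]\ge k$.

A *parallel implementation* has a master and several workers, and it proceeds in rounds. In each round the master orders a finite batch of observations and then receives all of them. We write $R$ for the number of rounds and $N'$ for the total number of observations simulated.

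### 2.2. The Limits of Keeping Sample Paths Intact

Call an implementation *pathwise* if it reads the observation stream of each alternative in order and almost surely makes the selection that the serial run would make on the same streams. Vector filling is pathwise, whatever rule it uses to simulate ahead. Such implementations can be forced to communicate very often.

**Proposition 1.** *Let $\Lambda\ge1$ be an integer, let $k\ge16\Lambda$, and let all alternatives be standard normal. There is a procedure with $N\le2k$ such that every pathwise implementation with $\mathbb E[N']\le2\Lambda k$ has $\mathbb E[R]\ge 3k/(32\Lambda)-2$.*

*Proof.* Let $D=8\Lambda$ and $L=\lfloor k/D\rfloor-1$. Give $(L+1)D$ of the labels the names $(j,v)$, where $1\le j\le L+1$ and $v\in\mathbb Z_D$. Apply the normal distribution function to observation $D+1$ of label $(i,v)$, and let $U_j(i,v)$ be the $j$th base-$D$ digit of the result. Define a path by
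$$v_1=0,\qquad v_j=\sum_{i<j}U_j(i,v_i)\bmod D .$$
The procedure samples every label once, takes $D$ more observations from each of $(1,v_1),\dots,(L,v_L)$, and selects $(L+1,v_{L+1})$.

Say that a label is *read* once its observation $D+1$ has been simulated. At the start of a round, let $(i,v_i)$ be the first unread label on the path. For $j>i$, the digit $U_j(i,v_i)$ is unknown and does not affect $v_1,\dots,v_{j-1}$. Hence $v_j$ is conditionally uniform.

It follows that all $L$ path labels must be read before stopping. It also follows that a label read in a layer beyond $i$ lies on the path with probability $1/D$. At most $N'/D$ labels are read in total, so
$$L\le\mathbb E[R]+\mathbb E[N']/D^2\le \mathbb E[R]+k/(4D).$$
The claim follows because $L\ge k/D-2$. □

## 3. Cutting Sample Paths into Exchangeable Segments

### 3.1. Main Idea

Suppose that two Bernoulli alternatives have the same number of successes in $t$ trials. Their likelihood functions then coincide. Under random labeling, we may exchange their futures without changing any distribution, even if their true means differ. The master therefore need not predict which *label* will be sampled next. It only needs a stock of continuations for each *state*.

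Continuous outputs never produce equal states. We shall use a coin toss to make nearby states exactly equivalent. After $t$ observations, there are then about $t^{d/2}$ relevant states. Keeping these states stocked for all $t\le T$ takes about $T^{d/2}$ rounds. An alternative with more than $T$ observations can be simulated in batches of order $T$, which takes about $N/T$ rounds in total. The two terms balance at $N^{d/(d+2)}$.

### 3.2. Regeneration

Fix $\eta\in(0,1/20]$ and $w\in(0,1]$. Define checkpoints by
$$t_0=0,\qquad u_\ell=\max\{u_0,\lfloor\eta t_\ell\rfloor\},\qquad t_{\ell+1}=t_\ell+u_\ell .$$
For $\ell\ge1$, these satisfy $\eta t_\ell/2\le u_\ell\le t_\ell$ and $u_{\ell+1}\le2u_\ell$. *Block* $\ell$ of an alternative consists of its observations $t_\ell+1,\dots,t_{\ell+1}$. Let $S_\ell$ be the sum of $Y$ over its first $t_\ell$ observations.

At *level* $\ell\ge1$, partition $\mathbb R^d$ into a grid of cubes of side $w\sqrt{u_\ell}$, called *cells*. In the lattice case, the cells are the nonempty intersections of these cubes with $\mathbb Z^d$. Level $0$ has a single cell $o$.

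In each cell $q$ of level $\ell\ge1$, fix a point $s_q$. Let $\hat\mu_q=s_q/t_\ell$ if this lies in $\mathcal M$, and otherwise let $\hat\mu_q$ be a fixed point of $\mathcal M$. Write $g_q=g_{u_\ell,\hat\mu_q}$, and define
$$\underline g_q(s')=\operatorname*{ess\,inf}_{\tilde s\in q}\,g_q(s'-\tilde s),\qquad p_\ell(s,s')=\min\left\{1,\frac{\underline g_q(s')}{g_q(s'-s)}\right\}\quad\text{for }s\in q. \tag{2}$$
We set $p_\ell=1$ when the denominator vanishes. Note that $\underline g_q(s')\le g_q(s'-s)$ for almost every $s\in q$. For normal outputs with known variance, the infimum is simply the smaller of the values at the two endpoints of $q$.

Once block $\ell\ge1$ has been simulated, we toss *coin* $\ell$, which succeeds with probability $p_\ell(S_\ell,S_{\ell+1})$. The coins are independent given the observations. If the coin succeeds, the alternative *regenerates* in the cell that contains $S_\ell$. Every alternative also regenerates in $o$.

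If successive regenerations occur in cells $q$ and $q'$, at levels $\ell<\ell'$, we call $e=(S_{\ell+1},\dots,S_{\ell'})$ a *segment* from $q$ to $q'$. The next lemma shows that the likelihood of a chain of segments depends only on its last cell.

**Lemma 1.** *There are measures $\Gamma_q$, not depending on $\mu$, and functions $G_q$ such that the first $n\ge0$ segments of an alternative with parameter $\mu$ have the law*
$$\Gamma_{q_0}(de_1)\cdots\Gamma_{q_{n-1}}(de_n)\,G_{q_n}(\mu), \tag{3}$$
*where $q_0=o$ and $q_j$ is the cell in which $e_j$ ends.*

*Proof.* Let $\xi_q$ be the natural parameter of $\hat\mu_q$. Put $f_o=h_{u_0}$, and for $q$ at level $\ell\ge1$ put $f_q(s')=\underline g_q(s')\exp\{-\xi_q\cdot s'+u_\ell\psi(\xi_q)\}$. By (2), for almost every $(s,s')$ with $s\in q$,
$$h_{u_\ell}(s'-s)\,p_\ell(s,s')=e^{\xi_q\cdot s}f_q(s'). \tag{4}$$
With $s_0=0$, the density of $(S_1,\dots,S_{\ell+1})$ is
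$$e^{\xi\cdot s_{\ell+1}-t_{\ell+1}\psi(\xi)}\prod_{j=0}^{\ell}h_{u_j}(s_{j+1}-s_j).$$
Take $\ell$ to be the level of $q_n$. Multiply by $p_j$ for each successful coin and by $1-p_j$ for each failed coin. Apply (4) at every success, and integrate out $s_{\ell+1}$. This gives (3). For $q$ at level $\ell$, the measure $\Gamma_q$ has density
$$f_q(s_{\ell+1})\left\{\prod_{j=\ell+1}^{\ell'-1}h_{u_j}(s_{j+1}-s_j)\,[1-p_j(s_j,s_{j+1})]\right\}e^{\xi_{q'}\cdot s_{\ell'}}$$
on segments that end in a cell $q'$ of level $\ell'$, and $G_q(\mu)=\int f_q(s)e^{\xi\cdot s-t_{\ell+1}\psi(\xi)}\,\nu(ds)$. □

We also need regenerations to be frequent.

**Lemma 2.** *Fix $\eta$ and a compact set $\Theta\subset\mathcal M$.*

*(a) For every $B>0$ there are $\ell_0\ge1$ and $C_B$, not depending on $w$, with the following property. If $\mu\in\Theta$, $\ell\ge\ell_0$, and*
$$|s-t_\ell\mu|\le B\sqrt{t_\ell},\qquad |s'-s-u_\ell\mu|\le B\sqrt{u_\ell}, \tag{5}$$
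*then $p_\ell(s,s')\ge(1-\eta)e^{-C_Bw}$.*

*(b) For each fixed $\ell\ge1$, $\sup_{\mu\in\Theta}\mathbb P_\mu(\text{coin }\ell\text{ fails})\to0$ as $w\to0$.*

*(c) For every $w$ and every $\mu\in\mathcal M$, infinitely many coins succeed almost surely.*

*Proof.* (a) Let $q$ be the cell containing $s$. Since $u_\ell\le t_\ell$, we have $|\hat\mu_q-\mu|\le(B+\sqrt d)/\sqrt{t_\ell}$ for large $\ell$. So $\hat\mu_q$ lies in a fixed compact neighborhood of $\Theta$ in $\mathcal M$.

As $\tilde s$ ranges over $q$, the points $(s'-\tilde s-u_\ell\hat\mu_q)/\sqrt{u_\ell}$ have norm at most $2(B+\sqrt d)$ and lie within $w\sqrt d$ of each other. On that ball, the densities $\phi_{\Sigma(\hat\mu_q)}$ are uniformly bounded below and have uniformly Lipschitz logarithms. The claim now follows from (1).

(b) In the lattice case, the cells are singletons for small $w$, so $p_\ell=1$. In the continuous case, almost every $(s,s')$ of positive density has $s/t_\ell\in\mathcal M$, with $h_{u_\ell}$ positive and continuous at $s'-s$. As $w\to0$, the cell shrinks to $s$ and $\hat\mu_q\to s/t_\ell$. Hence $p_\ell(s,s')\to1$.

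The natural parameters of $\Theta$ lie in the convex hull of finitely many natural parameters. The densities of $(S_\ell,S_{\ell+1})$ for $\mu\in\Theta$ are therefore dominated by one integrable function, and dominated convergence applies.

(c) By Chebyshev's inequality, $(S_\ell,S_{\ell+1})$ satisfies (5) with probability at least $1-2\operatorname{tr}\Sigma(\mu)/B^2$. By Fatou's lemma, it does so infinitely often with at least this probability. Using (a) and letting $B\to\infty$, we obtain $\sum_\ell p_\ell(S_\ell,S_{\ell+1})=\infty$ almost surely. Now apply the second Borel–Cantelli lemma conditionally on the observations. □

## 4. The Splicing Procedure and Its Validity

### 4.1. The Procedure

Alternatives and labels both move through the cells. The alternatives produce segments, and the labels consume them. An alternative waiting in a cell of level $\ell$ has already simulated blocks $0,\dots,\ell$.

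Each cell $q$ keeps a list of the segments that leave it, together with four counters:

- $r_q$ is the length of the list.
- $I_q$ is the number of listed segments that end in $q$, with $I_o=k$.
- $c_q$ is the number of segments that $\mathcal A$ has requested at $q$.
- $z_q$ is a quota that limits $r_q$.

Quotas take values in the sequence $\zeta_0=0$, $\zeta_{j+1}=\lfloor(1+\eta)(\zeta_j+1)\rfloor$. Let $z(c)$ be the smallest term that is at least $c$. Then
$$c\le z(c)\le(1+\eta)c,\qquad \zeta_j+1\ge(1+\eta)^j. \tag{6}$$

Fix an order of the cells in which lower levels come first. Alternatives move according to the following rule.

*Release rule.* While some occupied cell has $r_q<z_q$, take the first such cell. Move its lowest-numbered occupant along its next segment, and append that segment to the list of the cell.

Arrivals at a level depend only on releases from lower levels. The rule can therefore be carried out one level per round, and we call such an execution a *wave*. Following Zhong et al. (2022), we mark the tasks of the master by (M) and those of the workers by (W).

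**The Splicing Procedure (SP)**

**Step 1 (Input).** Choose a sequential procedure $\mathcal A$, a tolerance $\varepsilon\in(0,1]$ and a cell width $w\in(0,1]$. Set $\eta=\varepsilon/20$.

**Step 2 (Initialization).**
(M) Number the alternatives in a uniformly random order. Place all alternatives and all labels in $o$. All lists are empty, and $c_q=z_q=0$ for all $q$.
(W) Simulate block $0$ of every alternative.

**Step 3 (Splicing).**
(M) Run $\mathcal A$, answering each request with the next stored observation of the requested label. If that label has none left, let $q$ be its cell and do the following.

- a. Increase $c_q$ by one. If now $c_q>z_q$, set $z_q=z(c_q)$ and perform Step 4.
- b. Append entry $c_q$ of the list of $q$ to the label's sequence of partial sums. Move the label to the cell where this segment ends.
- c. For each new block of the label, draw and store observations from their conditional distribution given the block sum. By sufficiency, this distribution does not involve $\mu$.

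**Step 4 (Wave).**
(M) Release alternatives from $q$ up to its quota, reserving their places in the list. While any alternative is moving, repeat the following round.
(W) Simulate the next block of every moving alternative.
(M) Toss the coins. An alternative whose coin fails keeps moving. Each of the others completes its segment and enters a cell. It is released again if the release rule permits, and otherwise it waits there.

**Step 5 (Selection).**
(M) When $\mathcal A$ stops, move the labels through all unread list entries, taking the cells in order and the lowest-numbered label first. Each cell now holds equally many labels and alternatives. Match them in increasing order, and call the resulting bijection $\pi$. If $\mathcal A$ selected label $i$, select alternative $\pi(i)$.

The entry needed in Step 3b always exists. After every wave, $r_q=\min\{z_q,I_q\}$ for all $q$. Each request at $q$ comes from a different label that has reached $q$, so $c_q\le I_q$. Step 3a ensures that $c_q\le z_q$. The feasibility of Step 5 is part of the proof below. From now on, $c_q$ denotes the value of the counter when $\mathcal A$ stops.

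### 4.2. Statistical Validity

**Theorem 1.** *Suppose that Assumption 1 holds and that the serial run stops almost surely at the configuration $(\mu_1,\dots,\mu_k)\in\mathcal M^k$. Then, for any $\varepsilon$ and $w$, SP stops almost surely, and its output $(H,\pi)$ has the same distribution as in the serial run.*

*Proof.* Let $\omega$ collect the random numbers used by $\mathcal A$ and those used in Step 3c, with independent numbers for each label and block. We condition on $\omega$. By Lemma 2(c), all segments are finite almost surely.

Consider $k$ numbered tokens that start in $o$ and are assigned to the alternatives by a hidden uniform permutation. A *rule* repeatedly chooses a token, using only the segments revealed so far. It reveals the next segment of that token and appends it to the list of the cell that the token leaves. We compare two rules.

*Rule 1* is Steps 2–4 of SP, with the numbered alternatives as tokens. This is a rule in the above sense. The waves carry out the release rule, and no decision uses the extra block that a waiting alternative has simulated.

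*Rule 2* has the labels as tokens. It runs $\mathcal A$ and reveals a label's own next segment whenever the label runs out of observations. Blocks are filled in as in Step 3c. After $\mathcal A$ stops, it sets $z_q=z(c_q)$ for all $q$ and applies the release rule.

Redrawing a block given its sum preserves its distribution. Thus, averaged over $\omega$, the history and the hidden permutation of Rule 2 are those of a serial run. Rule 2 stops almost surely, because $\mathcal A$ stops and the total quota is then finite.

We first show that the two rules can end with the same arrays of lists. Call a finite array $\mathcal E=(e_{q,j})$ *complete* if $\mathcal A$, fed from $\mathcal E$ as in Step 3, stops without needing a missing entry, and
$$r_q=\min\{z(c_q),I_q\}\quad\text{for all }q. \tag{7}$$
Either rule ends with a complete array whenever it stops.

Conversely, replay either rule on a complete array, reading each new segment from the appropriate list. During the replay, the number of departures from $q$ never exceeds $z(c_q)$ or $I_q$. By (7), the replay never needs a missing entry. It therefore stops, having used a subarray that satisfies (7) with the same values $c_q$. Since $I_q$ depends only on the lists at lower levels, induction on the level shows that this subarray is all of $\mathcal E$.

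So both rules have exactly the complete arrays as their possible outcomes, and both leave $I_q-r_q$ tokens in cell $q$. Steps 3 and 5 move the labels as in the replay of Rule 2. This shows that Step 5 is feasible.

We next compare probabilities. For $x\in\{1,2\}$, let $q^x_i(\mathcal E)$ be the final cell of token $i$ when Rule $x$ is replayed on $\mathcal E$. Suppose that the hidden permutation is $\rho$. Rule $x$ produces $\mathcal E$ if and only if, for each $i$, the first segments of alternative $\rho(i)$ are those that the replay assigns to token $i$. This assignment only permutes the entries of the array. By independence and Lemma 1, the joint law of $(\mathcal E,\rho)$ under Rule $x$, on complete arrays, is
$$\frac1{k!}\,\prod_q\prod_{j=1}^{r_q}\Gamma_q(de_{q,j})\ \prod_{i=1}^kG_{q_i^x(\mathcal E)}\big(\mu_{\rho(i)}\big). \tag{8}$$

Step 5 constructs a permutation $\chi$, depending only on $\mathcal E$, such that $q^1_{\chi(i)}=q^2_i$ for all $i$. It returns $\pi=\rho\circ\chi$. Reindexing the last product in (8) gives
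$$\prod_iG_{q_i^1}\big(\mu_{\rho(i)}\big)=\prod_iG_{q_i^2}\big(\mu_{\pi(i)}\big).$$
Hence $(\mathcal E,\pi)$ in SP has the law (8) with $x=2$. This law has total mass one, so SP stops almost surely. Finally, $H$ is the same function of $(\mathcal E,\omega)$ under both rules. □

Theorem 1 uses nothing about the structure of $\mathcal A$. The difficulty raised by Zhong et al. (2022), that a parallel schedule may change the times at which a continuation region is inspected, does not arise. The procedure $\mathcal A$ still inspects every observation.

## 5. Bounding the Sample Size and the Communication

Throughout this section, Assumption 1 holds, all $\mu_a$ lie in a compact set $\Theta\subset\mathcal M$, and $\bar N<\infty$. The letter $C$ denotes constants that depend only on the family, $\Theta$ and $\varepsilon$. In particular, they do not depend on $k$ or $\mathcal A$.

### 5.1. Total Sample Size

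**Theorem 2.** *There is a width $w$, depending only on the family, $\Theta$ and $\varepsilon$, for which SP satisfies*
$$\mathbb E[N']\le(1+\varepsilon)\left[\bar N+(2u_0-1)k\right].$$

For normal outputs, the additive term is one observation per alternative when the variance is known, and three when the variances are unknown.

*Proof.* Call a block *forced* if it is simulated because the preceding coin failed. Every other block is either block $0$ or the first block simulated after a release. A release from a cell $q$ of level $\ell(q)$ starts with block $\ell(q)+1$. By (6) and (7), the unforced blocks contain at most
$$ku_0+(1+\eta)\sum_qc_q\,u_{\ell(q)+1}$$
observations.

Label $i$ requests at most one segment at each level, and only at levels with $t_\ell\le N_i-1$. If $\ell_i$ is the largest such level, then
$$u_0+\sum_{\ell=0}^{\ell_i}u_{\ell+1}=t_{\ell_i+2}\le(1+\eta)^2(N_i-1+2u_0).$$
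By Theorem 1, the expected number of unforced observations is therefore at most
$$(1+\eta)^3\left[\bar N+(2u_0-1)k\right]. \tag{9}$$

The forced blocks need more care, because $\mathcal A$ may favor alternatives with unusual data, whose coins are more likely to fail. Let $v=\sup_\Theta\operatorname{tr}\Sigma$. Choose $B$ with $v/B^2+6\sqrt v/B\le\eta$, and take $\ell_0$ and $C_B$ from Lemma 2(a). By Lemma 2(b), we can then choose $w$ so small that
$$(1-\eta)e^{-C_Bw}\ge1-2\eta,\qquad \sum_{1\le\ell<\ell_0}2u_\ell\sup_{\mu\in\Theta}\mathbb P_\mu(\text{coin }\ell\text{ fails})\le\eta. \tag{10}$$

Fix an alternative $a$ and an integer $J$. Let $\tau$ be the number of blocks simulated from $a$, truncated at $J$. Let $\mathcal F_\ell$ be generated by the sums $S_1,\dots,S_\ell$ and coins $1,\dots,\ell-1$ of $a$, by all data and coins of the other alternatives, and by $\omega$ and the initial numbering. Then $\tau$ is a stopping time, and $M_\ell=S_\ell-t_\ell\mu_a$ is a martingale.

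Since $u_{\ell+1}\le2u_\ell$, the first $\tau$ blocks contain at most
$$\sum_{1\le\ell<\tau}2u_\ell\,\mathbf 1\{\text{coin }\ell\text{ fails}\} \tag{11}$$
forced observations. For $\ell\ge\ell_0$, Lemma 2(a) and Chebyshev's inequality give
$$\mathbb P(\text{coin }\ell\text{ fails}\mid\mathcal F_\ell)\le2\eta+\frac v{B^2}+\frac{|M_\ell|}{B\sqrt{t_\ell}}.$$
Because $t_{\ell+1}\le2t_\ell$, we have $\sum_{1\le\ell<\tau}u_\ell/\sqrt{t_\ell}\le3\sqrt{t_\tau}$. Doob's inequality and optional stopping give $\mathbb E[\max_{\ell\le\tau}|M_\ell|^2]\le4v\,\mathbb E[t_\tau]$. By the Cauchy–Schwarz inequality,
$$\mathbb E\left[\sum_{1\le\ell<\tau}\frac{u_\ell|M_\ell|}{\sqrt{t_\ell}}\right]\le3\,\mathbb E\left[\sqrt{t_\tau}\,\max_{\ell\le\tau}|M_\ell|\right]\le6\sqrt v\,\mathbb E[t_\tau].$$
Together with (10), this shows that (11) has expectation at most $\eta+6\eta\,\mathbb E[t_\tau]$.

Sum over the alternatives, add (9), move the terms $6\eta\,\mathbb E[t_\tau]$ to the left, and let $J\to\infty$. We obtain
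$$(1-6\eta)\,\mathbb E[N']\le(1+\eta)^3\left[\bar N+(2u_0-1)k\right]+\eta k .$$
The theorem follows because $(1+\eta)^4/(1-6\eta)\le1+20\eta$ for $\eta\le1/20$. □

### 5.2. Number of Rounds

We give a bound for the worst case and a second bound that adapts to the procedure and the configuration. Consider the alternatives that receive more than $t$ observations in the serial run. Let $\mathcal N(t)$ be the least number of balls of radius $t^{-1/2}$ that cover their parameters, and put $\kappa=\sup_{t\ge1}\mathbb E[\mathcal N(t)]$.

**Theorem 3.** *With $w$ as in Theorem 2, SP satisfies*
$$\mathbb E[R]\le C\min\left\{\bar N^{d/(d+2)},\ (1+\kappa)\log^{d+3}\bar N\right\}.$$

*Proof.* We first bound the number $V_\ell$ of cells at level $\ell\ge1$ with $c_q>0$. Each such cell contains the partial sum $S_\ell$ of a label with $N_i>t_\ell$. These sums are functions of $H$, so by Theorem 1 we may count the cells that contain them in the serial run.

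In that run, let $S_{a,\ell}$ be the sum for alternative $a$, and let
$$Z_\ell=\max_a|S_{a,\ell}-t_\ell\mu_a|/\sqrt{t_\ell}.$$
The Hessian of $\psi$ is bounded near the natural parameters of $\Theta$, so these standardized sums have uniformly bounded exponential moments. Hence $\mathbb P(Z_\ell>C\log k)\le1/k$.

The cells have side at least $w\sqrt{\eta t_\ell/2}$. The number of relevant cells is therefore at most each of
$$k,\qquad C(\sqrt{t_\ell}+Z_\ell)^d,\qquad C\,\mathcal N(t_\ell)(1+Z_\ell)^d.$$
It follows that
$$\mathbb E[V_\ell]\le C\min\left\{t_\ell^{d/2}+\log^dk,\ (1+\kappa)\log^dk\right\}. \tag{12}$$

Now fix $T\ge1$, and let $j^*$ be the first level with $t_{j^*}\ge T$. A wave that starts at level $\ell$ simulates blocks $\ell+1,\ell+2,\dots$ in successive rounds. A round that simulates a block of index at least $j^*$ contains at least $\eta T/2$ observations. By Theorem 2, the expected number of these rounds is at most $C\bar N/T$.

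It remains to count the other rounds. For $1\le\ell<j^*$, put $y_\ell=\log(T/t_\ell)>0$. These numbers are at least $\log(1+\eta/2)$ apart. A wave from level $\ell$ thus has at most $j^*-\ell\le C(1+y_\ell)$ of the remaining rounds.

Each wave is triggered by an increase of a quota. By (6), a cell with $c_q>0$ triggers at most $C(1+\log c_q)$ waves. The counts $c_q$ at level $\ell$ sum to at most $N/t_\ell$, because each request there comes from a different label with $N_i>t_\ell$. Apply the inequality $1+\log c\le\log x+c/x$ with $x=e^{2y_\ell}$. The number of waves from level $\ell$ is then at most
$$C\left(y_\ell V_\ell+e^{-y_\ell}N/T\right).$$
The cell $o$ triggers at most $C\log k$ waves, each with at most $C(1+\log T)$ of the remaining rounds. Since $\sum_\ell(1+y_\ell)e^{-y_\ell}\le C$, we conclude that
$$\mathbb E[R]\le C\left[\frac{\bar N}T+(1+\log T)\log k+\sum_{1\le\ell<j^*}(1+y_\ell)^2\,\mathbb E[V_\ell]\right]. \tag{13}$$

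Insert the first bound of (12), and note that $t_\ell^{d/2}=T^{d/2}e^{-dy_\ell/2}$. This gives
$$\mathbb E[R]\le C\left[\bar N/T+T^{d/2}+(1+\log T)^3\log^dk\right].$$
Take $T=\bar N^{2/(d+2)}$. The last term is absorbed because $k\le\bar N$, which proves the first bound of the theorem. For the second, insert the second bound of (12) into (13) and take $T=\bar N$. □

**Remark 2.** SP does not need to know $\bar N$ or $\kappa$, and $\kappa$ is small in several common situations.

- If there are only two distinct output distributions, as in the slippage configuration with equal variances, then $\kappa\le2$ for every procedure.
- If $\mathcal A$ never takes more than $n_{\max}$ observations from one alternative, then $\kappa\le Cn_{\max}^{d/2}$.
- Let $d=1$. Suppose that, with probability at least $1-1/k$, every alternative whose mean is $\Delta>0$ below the best receives at most $A/\Delta^2$ observations. Then $\kappa\le2+\sqrt A$.

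The expected number of rounds is polylogarithmic in $\bar N$ in the first case. It is also polylogarithmic in the other two cases whenever $n_{\max}$ or $A$ is.

### 5.3. Wall-Clock Time

We use the timing model of Zhong et al. (2022, Section 4.3). There are $m\ge2$ workers, and a message takes time $t_c$. Simulation times are i.i.d. with mean $\theta$ and $\sigma$-subgaussian noise, and we take them to be independent of the outputs. The observations of each round are divided evenly among the workers. Let $\mathcal W$ be the total time of all rounds, which excludes the master's own computation.

**Corollary 1.** *Fix $\theta>0$, $\sigma$, $t_c$, $\Theta$ and $\varepsilon$, and take $w$ as in Theorem 2. If $\bar N\to\infty$ and $m\log m=o(\bar N^{2/(d+2)})$, then*
$$\mathbb E[\mathcal W]\le(1+\varepsilon+o(1))\,\frac{\theta\,[\bar N+(2u_0-1)k]}{m}.$$

*Proof.* Suppose that each worker has at most $j$ tasks in a round. By the subgaussian maximal inequality, as in Theorem 1 of Zhong et al. (2022), the round takes expected time at most $2t_c+j\theta+\sigma\sqrt{2j\log m}$. The values of $j$ over all rounds sum to at most $N'/m+R$. The Cauchy–Schwarz inequality gives
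$$\mathbb E[\mathcal W]\le\frac{\theta\,\mathbb E[N']}m+(2t_c+\theta)\,\mathbb E[R]+\sigma\sqrt{2\log m\ \mathbb E[R]\left(\frac{\mathbb E[N']}m+\mathbb E[R]\right)}.$$
By Theorem 3, $\mathbb E[R]\log m=o(\bar N/m)$. Theorem 2 completes the proof. □

## 6. Showing That the Exponent Is Optimal

The next theorem applies to all parallel implementations, including those designed for the particular procedure. It allows any constant-factor overhead and asks only that the selection be approximately reproduced.

**Theorem 4.** *Let $\Theta\subset\mathcal M$ be compact with nonempty interior, let $\Lambda\ge1$, and put $\beta=d/(d+2)$. For all sufficiently large $n$ and all $k$ with $n^\beta\le k\le n/2$, there is a sequential procedure with $N\le n$ that has the following property. Suppose that, at every configuration in $\Theta^k$, a parallel implementation has $\mathbb E[N']\le\Lambda n$ and selects an alternative whose distribution is within total variation distance $1/4$ of that in the serial run. Then, at some configuration in $\Theta^k$,*
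$$\mathbb E[R]\ge n^{\beta}/\log^3n .$$

*Proof.* The coarse part of each parameter will serve as an address, and the fine part will store one bit of a pointer.

*The configurations.* Let $\lambda=\log n$. Let $D=2^b$ be the least power of two that is at least $\lambda(\log\lambda)^4$. For a small constant $c_0\in(0,1]$, put
$$L=\left\lfloor\frac{c_0(n/\lambda^2)^\beta}{Db}\right\rfloor-1,\qquad K=(L+1)Db\le k .$$
Then $L\asymp n^\beta/[\lambda^{1+2\beta}(\log\lambda)^5]$. Since $\beta<1$, it suffices to prove that $\mathbb E[R]\ge L/2$.

Divide the alternatives as evenly as possible into $K$ *types* $(j,v,i)$, where $1\le j\le L+1$, $1\le v\le D$ and $1\le i\le b$. Give the types centers in a fixed cube inside the interior of $\Theta$, at mutual distances of at least $\Delta=c_1K^{-1/d}$. For a large constant $C_0$, put
$$n_2=\lfloor n/(4Lb)\rfloor,\qquad\gamma=C_0\sqrt{\lambda/n_2}.$$
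Then $\gamma^2/\Delta^2\asymp\lambda K^{1+2/d}/(nD)\to0$.

Let $F_1,\dots,F_L$ be permutations of $\{1,\dots,D\}$. For $j\le L$, the parameter of type $(j,v,i)$ is its center, shifted by $\gamma$ in the first coordinate if bit $i$ of $F_j(v)-1$ equals one. Types with $j=L+1$ are not shifted. Define a path by $v_1=1$ and $v_{j+1}=F_j(v_j)$.

*The procedure.* It has three phases.

1. Sample every label once.
2. Take $\lceil C_0^2\lambda/\Delta^2\rceil$ observations from each of the first $\min\{k,\lceil4K\lambda\rceil\}$ labels. Classify each of these labels by the center nearest to its sample mean of $Y$. If some type is not found, stop and select any label.
3. For $j=1,\dots,L$, estimate each of the $b$ bits of $F_j(v_j)$ from $n_2$ new observations of a label of the corresponding type. Then select a label of type $(L+1,v_{L+1},1)$.

Phase 1 costs at most $n/2$ observations, and Phase 3 costs at most $n/4$. Phase 2 costs $\mathcal O(K^{1+2/d}\lambda^2)$, which is at most $n/4$ if $c_0$ is chosen small enough after $C_0$.

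Each type contains at least $k/(2K)$ alternatives, so the labels of Phase 2 miss some type with probability at most $K/n^2$. By the Chernoff bound, a sample mean of $u$ observations errs by $x\le1$ or more with probability at most $2d\,e^{-cux^2}$, uniformly on $\Theta$. Take $x=\Delta/4$ in Phase 2 and $x=\gamma/2$ in Phase 3. For large $C_0$, all classifications and bits are then correct with probability $1-o(1)$.

Consequently, the type selected by the implementation identifies $v_{L+1}$ with probability at least $3/4-o(1)$, uniformly in the permutations.

*Reduction to queries.* Draw $F_1,\dots,F_L$ independently and uniformly, and let the implementation know the type of every alternative. Pool the observations of each type into one i.i.d. stream.

The two possible distributions of a type have Kullback–Leibler divergence $\mathcal O(\gamma^2)$. Let $n_1=\lfloor c_2/(b\gamma)^2\rfloor$, which tends to infinity. For small $c_2$, Pinsker's inequality shows that the two laws of the first $n_1$ observations are within total variation distance $1/(64b)$. Each of these laws is thus a mixture of a common law and a bit-dependent law, and the latter has the same weight, at most $1/(64b)$, in both. Choose the components in advance, independently of the permutations. Call a type *exposed* if it uses the bit-dependent component.

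We can now generate all the data by querying entries $F_j(v)$. In an extra round $0$, query every entry that has an exposed type. Afterward, query an entry in the round in which one of its types first exceeds $n_1$ observations. The queries of a round are determined before that round's answers are seen. Their total number $Q$ satisfies
$$\mathbb E[Q]\le\frac{LD}{64}+\frac{\Lambda n}{n_1}=\left(\frac1{64}+o(1)\right)LD, \tag{14}$$
because $n/n_1\asymp Lb^3\lambda=o(LD)$.

*Counting rounds.* After each round, reveal in full every permutation of which more than $D/2$ entries have been queried. At most $2Q/D$ permutations are revealed in this way. Given what is known, the permutations remain independent and uniform among those consistent with the known entries.

At the start of a round, let $j^*$ be the first index for which $F_{j^*}(v_{j^*})$ is unknown. Then $v_{j^*+1}$ is uniform on at least $D/2$ values. Given the later permutations, each $v_j$ with $j>j^*$ is a one-to-one function of $v_{j^*+1}$. So $v_j$ takes any given value with conditional probability at most $2/D$.

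This has two consequences. First, if such an index $j^*$ remains at termination, then $v_{L+1}$ is identified with conditional probability at most $2/D$. All $L$ entries on the path must therefore be known at termination with probability at least $3/4-o(1)$. Second, each query to a permutation beyond $j^*$ hits the path with conditional probability at most $2/D$.

An entry on the path becomes known in one of three ways: through the query at $(j^*,v_{j^*})$, which happens at most once per round, through a hit beyond $j^*$, or through a full revelation. Hence
$$\left(\tfrac34-o(1)\right)L\le\mathbb E[R]+1+\frac{4\,\mathbb E[Q]}D .$$
By (14), $\mathbb E[R]\ge(11/16-o(1))L\ge L/2$. This bound holds on average over the permutations, and so it holds for at least one configuration. □

**Remark 3.** Theorem 4 also limits asynchronous implementations with free communication. Suppose that every observation takes one unit of time. The observations started in $[j,j+1)$ cannot depend on each other, so they form a round. An implementation on $m$ workers with expected time at most $\Lambda n/m$ then has $\mathbb E[N']\le\Lambda n$ and $\mathbb E[R]\le\Lambda n/m$. For the procedure of Theorem 4, this can hold at every configuration only if $m\le\Lambda n^{2/(d+2)}\log^3n$. The range of $m$ in Corollary 1 is thus the best possible in the worst case, up to logarithmic factors.

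## 7. Conclusions

For randomly labeled alternatives with independent exponential-family outputs satisfying Assumption 1, the statistical properties of a sequential procedure can be carried over to a parallel environment without a new analysis. On a compact parameter set, the price is a fraction $\varepsilon$ of the sample size and a few observations per alternative. Up to logarithmic factors, the number of processors that every procedure can use efficiently is $\bar N^{2/(d+2)}$. For normal outputs, this is $\bar N^{2/3}$ with a common known variance and $\bar N^{1/2}$ with unknown variances.

The results have limits. The constants are not explicit, and we report no numerical experiments. The master still executes the decision rule serially, so fast comparisons such as those of Zhong et al. (2022) remain important. For procedures with predictable requests, including Paulson's, a tailored implementation is simpler and may use fewer rounds. Our lower bounds use artificial procedures, and they concern the cost of reproducing a given procedure rather than the cost of selection itself. Finally, exactness relies on the parametric model and on independence. Extending splicing to misspecified models and to common random numbers remains open.
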